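# A Rank-One Condition for Extremum Seeking with a Bounded Number of Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines for which Hessian polytopes event-triggered extremum seeking can reach every accuracy $\varepsilon$ with a bounded number of control updates. The map may be nonquadratic, and its Hessian lies everywhere in a known polytope of positive definite matrices. All deterministic schemes that drive an integrator through a zero-order hold, with a dither of size at most $\varepsilon$, are admitted. For worst-case output errors of size $\varepsilon^p$, with $p>2$ fixed, the number of events can be kept bounded if and only if the span of the vertex differences contains finitely many rank-one directions. Otherwise it is of order $\log(1/\varepsilon)$, up to a factor $\log\log(1/\varepsilon)$. If the output is read only at the events, the number can be kept bounded if and only if there is no rank-one direction. For a full-dimensional polytope shrunk by a small factor $\sigma$, the optimal number is asymptotic to $\log(1/\varepsilon)/\log(1/\sigma)$ when this ratio is large, and periodic updates with a full gain matrix attain it.

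## I. INTRODUCTION

Extremum seeking (ES) locates the optimizer of an unknown map by dithering its input and demodulating its output [2]. Event-triggered control saves communication by updating the actuator only when the measurements call for it [3], [4]. The two have been combined in gradient [5], Newton [6] and small-gain [7] designs.

Luo et al. [1] design the gain and the trigger jointly, for a quadratic map whose Hessian belongs to a known polytope. Their computations suggest that better curvature information can be exchanged for fewer transmissions. Their conditions are only sufficient, however, and they concern one family of controllers. They do not say how many transmissions a given polytope makes necessary, or which of its features matter.

For quadratic maps, $n+2$ events suffice in dimension $n$, whatever the polytope (Remark 1). This paper therefore lets the Hessian vary within the polytope from point to point. The decisive quantity is then the number $r$ of directions $v$ for which $vv^\top$ is a linear combination of vertex differences. For deterministic schemes with accuracy $\varepsilon\to0$, dither at most $\varepsilon$ and output errors at most $\varepsilon^p$, $p>2$, Theorem 1 gives the following optimal worst-case numbers of events.

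| | Output monitored continuously | Output read only at the events |
|---|---|---|
| $r=0$ | at most $n+2$ | at most $n+2$ |
| $0<r<\infty$ | bounded | order $\log(1/\varepsilon)$ |
| $r=\infty$ | between orders $\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$ and $\log(1/\varepsilon)$ | order $\log(1/\varepsilon)$ |

In the bounded cases the size of the polytope does not affect the bound. The gap in the last row closes for full-dimensional polytopes, interval matrices and network costs. There, Theorem 2 gives the exchange rate between curvature information and events, with the sharp leading constant for small uncertainty. Theorem 3 treats polytopes that satisfy $r<\infty$ only approximately. No averaging theorem is used.

The closest lower bounds come from oracle complexity [8]. For point queries and Hessians between $\mu I$ and $\bar\mu I$, with $\bar\mu<2\mu$, Obozov and Gasnikov [9] obtain the order $1+\log(1/\varepsilon)/\log\frac{\bar\mu+\mu}{\bar\mu-\mu}$. Such bounds cover neither structured polytopes nor a trigger that sees the map along a whole segment for the price of one event.

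Several classical ideas enter the proofs. Resisting oracles come from [8]. The role of rank-one matrices in constraints on derivatives is known from [10], [11]. Isolating a ridge function by finite differences is standard [12], as is the use of localized waves to evade observation [14]. Interpolation on lines by ridge functions was studied in [13], whereas Lemma 3 below concerns stable recovery from segments.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\|f\|_X=\sup_X\|f\|$. The closed ball of radius $R$ about the origin is $B_R$, and $\mathbb S^n$ is the space of symmetric matrices. We write $\Delta_hf(x)=f(x+h)-f(x)$. A smooth even function $\chi$, equal to $1$ on $B_1$ and supported in $B_2$, is fixed. Positive constants $c,C$ may change from line to line. They may depend on the given polytope, but never on $\varepsilon,\nu,\sigma,\delta$.

## II. PROBLEM FORMULATION

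### A. Static Map and Rank-One Directions

Let $n\ge2$ and $\mathcal H=\operatorname{co}\{H_1,\dots,H_N\}$, with known $H_i\succ0$.

**Assumption 1.** The map $Q$ belongs to $C^2(\mathbb R^n)$, it satisfies $\nabla^2Q(\theta)\in\mathcal H$ for all $\theta\in\mathbb R^n$, and its minimizer satisfies $\|\theta^*\|\le1$.

Define
$$L=\operatorname{span}\{H_i-H_j\},\qquad r=\#\{\text{lines }\mathbb Rv:\ v\ne0,\ vv^\top\in L\}.$$
We say that $L$ has a *planar block* if it contains every symmetric matrix with range in some fixed two-dimensional subspace. This implies $r=\infty$, and it holds whenever $\mathcal H$ is full-dimensional.

Let $H_0$ be the mean of the vertices. It lies in the relative interior of $\mathcal H$, so for all small $\varrho\in(0,1]$,
$$H_0+D\in\mathcal H\quad\text{whenever }D\in L,\ \|D\|\le\varrho. \tag{1}$$
For $0<\sigma\le1$ and small $\delta\ge0$, the shrunk and thickened polytopes are
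$$\mathcal H_\sigma=H_0+\sigma(\mathcal H-H_0),\qquad \mathcal H^\delta=\mathcal H+\{D\in\mathbb S^n:|D_{ij}|\le\delta\}.$$

### B. Event-Triggered Extremum Seeking Control

The loop is that of [1], with a measurable output error $d$:
$$\dot{\hat\theta}=u,\quad\hat\theta(0)=0,\qquad\theta=\hat\theta+S,\qquad y=Q(\theta)+d,\quad|d|\le\nu .$$
Events occur at times $0\le t_1<t_2<\cdots$. The control is $u=0$ before $t_1$ and $u=u_k$ on $[t_k,t_{k+1})$.

A *scheme* consists of a continuous dither with $\|S(t)\|\le\varepsilon$ and a deterministic rule that generates the pairs $(t_k,u_k)$. The events in $[0,t]$ may depend in any way on the output on $[0,t]$. Memory, computation, speed and message length are unrestricted. The bound on $S$ keeps the dither within the required accuracy, and prevents it from scanning the whole region for free.

A *sampling scheme* is a scheme that fixes $t_1$ in advance and $t_{k+1}$ at time $t_k$, and that reads $y$ only while $\hat\theta$ is within $\varepsilon$ of an endpoint of its current segment. This models periodic and self-triggered implementations.

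Let $E(\mathcal H)$ be the least worst-case number of events among schemes that guarantee
$$\limsup_{t\to\infty}\|\hat\theta(t)-\theta^*\|\le\varepsilon$$
for all $Q$ satisfying Assumption 1 and all $d$. Let $E_{\rm s}(\mathcal H)\ge E(\mathcal H)$ be the same quantity for sampling schemes.

**Assumption 2.** We have $0<\varepsilon\le1/16$ and $0\le\nu\le c_0\varepsilon^2$, where $c_0\le1/n$ is a sufficiently small positive constant depending only on $\mathcal H$.

Both assumptions are in force throughout.

### C. Gradient Estimate

All schemes constructed below use $a=\sqrt{c_0}\,\varepsilon$, $T=2\pi/\omega$, $t_1\ge T$, and
$$S(t)=a[\sin\omega t,\dots,\sin n\omega t]^\top,\qquad \hat G(t)=\frac{2}{a^2T}\int_{t-T}^tS(\tau)y(\tau)\,d\tau .$$

**Lemma 1.** If $\|\hat\theta-\theta^*\|\le3$ and $\|u\|T\le a^2$ on $[t-T,t)$, then $\|\hat G(t)-\nabla Q(\hat\theta(t))\|\le Ca$.

*Proof.* On this window, Taylor's formula and $\nu\le a^2$ give
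$$y(\tau)=Q(\hat\theta(t))+S(\tau)^\top\nabla Q(\hat\theta(t))+O(a^2).$$
The means of $S$ and $SS^\top$ are $0$ and $a^2I/2$. ∎

Each scheme below has an a priori bound on $\|u\|$, so the condition on $T$ holds for large $\omega$.

## III. RANK-ONE CONDITION AND COMMUNICATION ANALYSIS

We first construct schemes, then prove lower bounds for all schemes, and finally combine the two.

### A. Schemes with Few Events

The baseline is the usual gradient iteration.

**Proposition 1.** We have $E_{\rm s}(\mathcal H)\le C\log(1/\varepsilon)$. For small $\sigma$,
$$E_{\rm s}(\mathcal H_\sigma)\le\frac{\log(2/\varepsilon)}{\log(1/\sigma)-C}+2 .$$

*Proof.* Suppose that $\|I+KH\|\le q<1$ on the polytope. Take $t_k=k$ and $u_k=K\hat G(t_k)$. This is a sampling scheme, because $\hat\theta$ moves by at most $a^2$ during a window.

We have $\nabla Q(\theta)=\bar H(\theta-\theta^*)$, where $\bar H$ is an average of Hessians and so belongs to the polytope. Lemma 1 and induction give
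$$\|\hat\theta(t_{k+1})-\theta^*\|\le q^k+\frac{Ca}{1-q}\le q^k+\frac\varepsilon2 .$$
After $\lceil\log(2/\varepsilon)/\log(1/q)\rceil$ steps, one more event sets $u=0$. For $\mathcal H$, take $K=-I/\max_i\|H_i\|$. For $\mathcal H_\sigma$, take $K=-H_0^{-1}$ and $q=C\sigma\le1/2$. ∎

Two facts allow us to do better when $r<\infty$. The gradient is then approximated arbitrarily well by sums of ridge functions with fixed directions. Such sums can be recovered stably from finitely many segments.

**Lemma 2.** Let $r<\infty$, and let the unit vectors $v_1,\dots,v_r$ represent the rank-one directions. Let $\mathcal R$ consist of the maps
$$g(x)=g_0(x)+\sum_{i=1}^rg_i(v_i^\top x),$$
where $g_0:\mathbb R^n\to\mathbb R^n$ is affine and the $g_i:\mathbb R\to\mathbb R^n$ are continuous. There is $\alpha>0$ with the following property. If $F\in C^2(\mathbb R^n)$ satisfies $\|\nabla^2F\|\le1$ and $\operatorname{dist}(\nabla^2F,L)\le\delta\le1$ everywhere, then
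$$\inf_{g\in\mathcal R}\|\nabla F-g\|_{B_2}\le C\delta^\alpha .$$

*Proof.* Let $P_t$ be the Fourier multiplier with symbol $\chi(\xi/t)$, and let $\Lambda$ be large. Since $\nabla F$ is Lipschitz, $\|\nabla F-P_t\nabla F\|_{\mathbb R^n}\le C/t$. We decompose $P_\Lambda\nabla F$ into three parts.

*Low frequencies.* The second derivatives of $P_{1/\Lambda}\nabla F$ are bounded by $C/\Lambda$. On $B_2$, this map is therefore within $C/\Lambda$ of an affine map.

*Frequencies near the $v_i$.* The map $G=(P_\Lambda-P_{1/\Lambda})\nabla F$ is bounded by $C\Lambda$. Let $\Pi_i$ be the orthogonal projector onto $v_i^\perp$, and let $G_i$ be the image of $G$ under the multiplier $\chi(\Lambda^2\Pi_i\xi)$. This is a convolution along $v_i^\perp$ at scale $\Lambda^2$. Hence the derivatives of $G_i$ along $v_i^\perp$ are bounded by $C/\Lambda$. On $B_2$, the map $G_i(x)$ is thus within $C/\Lambda$ of the ridge map $G_i(v_iv_i^\top x)$.

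*Remaining frequencies.* The remainder $G-\sum_iG_i$ is the image of $\nabla F$ under the multiplier
$$m(\xi)=\big[\chi(\xi/\Lambda)-\chi(\Lambda\xi)\big]\Big[1-\sum_i\chi(\Lambda^2\Pi_i\xi)\Big].$$
It is supported in the shell $1/\Lambda\le\|\xi\|\le2\Lambda$. For $\Lambda$ at least some $\Lambda_0\ge2$, the tubes $\|\Pi_i\xi\|\le2\Lambda^{-2}$ are disjoint in this shell. Therefore $\|\Pi_i\xi\|\ge\Lambda^{-2}$ for every $i$ on the support of $m$.

Let $A_j$ be a basis of the orthogonal complement of $L$ in $\mathbb S^n$. Put $p_j(\xi)=\xi^\top A_j\xi$ and $p=\sum_jp_j^2$. The zeros of $p$ on the unit sphere are exactly the $\pm v_i$. By Łojasiewicz's inequality [15, Cor. 2.6.7], $p$ is bounded below on the sphere by a constant times a power of the distance to these zeros. If $r=0$, it is bounded below by a positive constant. In both cases $p\ge\Lambda^{-C}$ on the support of $m$.

The remainder is the sum over $j$ of the multipliers $-\mathrm i\,\xi\,m\,p_j/p$ applied to the functions $\operatorname{tr}(A_j\nabla^2F)$. These functions are bounded by $C\delta$. The symbols are supported in $B_{2\Lambda}$, and their derivatives up to order $2n$ are bounded by $\Lambda^C$. Their kernels therefore have $L^1$ norm at most $\Lambda^{C_1}$, for some constant $C_1$.

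The total error is at most $C(\Lambda^{-1}+\Lambda^{C_1}\delta)$. Take $\alpha=1/(C_1+1)$ and $\Lambda=\Lambda_0\delta^{-\alpha}$, or let $\Lambda\to\infty$ if $\delta=0$. ∎

**Lemma 3.** Let $v_1,\dots,v_m$ be pairwise nonparallel unit vectors. There are a finite union of segments $X\subset B_2$ and a constant $C$, depending only on these vectors, such that
$$\|f\|_{B_1}\le C\|f\|_X$$
for every $f(x)=\sum_i\psi_i(v_i^\top x)$ with continuous $\psi_i:\mathbb R\to\mathbb R$.

*Proof.* Call a seminorm of $f$ *observable* if it is at most $C\|f\|_X$ for some constant $C$ and some finite union of segments $X\subset\mathbb R^n$. Write $\operatorname{obs}(f)$ for any such seminorm.

We prove by induction on $m$ that $\|f\|_{B_1}$ is observable. By translation and scaling, the same then holds for every ball. For $m=1$, the segment $[-v_1,v_1]$ suffices. Let $m\ge2$, and let $R$ be a multiple of $m$, to be chosen below.

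*Step 1: translations.* If $h\perp v_i$, then $\Delta_hf$ involves only $m-1$ directions, so its norm on any ball is observable. Every vector is a sum $h+h'$ with $h\perp v_1$ and $h'\perp v_2$, and
$$\Delta_{h+h'}f(x)=\Delta_hf(x+h')+\Delta_{h'}f(x).$$
Thus $\|\Delta_hf\|_{B_1}$ is observable for every fixed $h\in\mathbb R^n$. Covering $B_R$ by finitely many translates of $B_1$ gives
$$\|f\|_{B_R}\le\|f\|_{B_1}+\operatorname{obs}(f). \tag{2}$$

*Step 2: dilations.* Fix $i$. For $j\ne i$, choose $h_j$ with $v_j^\top h_j=0$ and $v_i^\top h_j=1$. Then
$$\Big(\prod_{j\ne i}\Delta_{th_j}f\Big)(ltv_i)=(\Delta_t^{m-1}\psi_i)(lt).$$
For $|t|\le1$ and $l=0,\dots,R$, the left side uses values of $f$ on finitely many segments through the origin. Put $t=v_i^\top x$ and sum over $i$. This shows that
$$\sup_{x\in B_1}\ \max_{0\le l\le R}\ |(\Delta_x^{m-1}f)(lx)|$$
is observable. Summing these differences, we find for each $x\in B_1$ a polynomial $P$ of degree at most $m-2$ such that
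$$|f(lx)-P(l)|\le\operatorname{obs}(f),\qquad l=0,\dots,R,$$
with a bound independent of $x$. Lagrange interpolation at $0,R/m,\dots,R$ gives
$$|P(1)-P(0)|\le\frac{C_m}{R}\max_{l=0,\dots,R}|P(l)|,$$
where $C_m$ depends only on $m$. Choose $R\ge2C_m$. Since $|f(0)|$ is observable,
$$\|f\|_{B_1}\le\tfrac12\|f\|_{B_R}+\operatorname{obs}(f). \tag{3}$$
Substituting (2) into (3) completes the induction.

*Step 3: localization.* The set $X$ so obtained lies in some $B_{R'}$ with $R'\ge1$. Cover $B_1$ by finitely many balls $x_j+B_{1/R'}$ with $x_j\in B_1$. Replace $X$ by $\bigcup_j(x_j+X/R')\subset B_2$. ∎

**Proposition 2.** Let $r<\infty$. Then $E(\mathcal H)\le C_L$, where $C_L$ depends only on $L$. For small $\delta>0$,
$$E(\mathcal H^\delta)\le C\Big(1+\frac{\log(1/\varepsilon)}{\log(1/\delta)}\Big).$$
If $r=0$, then $E_{\rm s}(\mathcal H)\le\min\{n,\dim L\}+2$.

*Proof.* Apply Lemma 3 to the rank-one directions together with the coordinate directions. The resulting set $X$ depends only on $L$, and $\|g\|_{B_1}\le C\|g\|_X$ for all $g\in\mathcal R$.

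Let the Hessian lie in $\mathcal H^\delta$, with $\delta\ge0$. A *round* starts at a point $z$, with a known bound $\|z-\theta^*\|\le R\le1$. Put $f(x)=R^{-1}\nabla Q(z+Rx)$.

Steer $\hat\theta$ along all segments of $z+RX$, using at most two events per segment, and record $\hat G$. By Lemma 1, this yields $\hat f$ with $\|\hat f-f\|_X\le Ca/R$. Apply Lemma 2 to a fixed multiple of $R^{-2}Q(z+Rx)-\frac12x^\top H_0x$. With $\beta=C(\delta^\alpha+a/R)$, it gives $g^*\in\mathcal R$ such that
$$\|g^*-f\|_{B_2}\le\beta,\qquad\|g^*-\hat f\|_X\le\beta .$$

The scheme selects any $g\in\mathcal R$ with $\|g-\hat f\|_X\le\beta$. Then $\|g-g^*\|_X\le2\beta$, and hence $\|g-f\|_{B_1}\le C\beta$. Let $x'$ minimize $\|g\|$ on $B_1$. Since $f$ has a zero in $B_1$, we obtain $\|f(x')\|\le2C\beta$. One more event moves $\hat\theta$ to $z'=z+Rx'$, and strong convexity gives
$$\|z'-\theta^*\|\le R':=C_2(\delta^\alpha R+a).$$

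Take $c_0$ so small that $C_2a\le\varepsilon/4$. If $\delta=0$, one round and a stopping event suffice. For small $\delta>0$ we have $C_2\delta^\alpha\le\delta^{\alpha/2}\le1/2$. The radius after $k$ rounds is then at most $\delta^{k\alpha/2}+\varepsilon/2$, which proves the second bound.

Finally, let $r=0$ and $\delta=0$. Lemma 2 shows that $\nabla Q$ is affine on $B_2$, so the Hessian there is a constant $H\in H_0+L$. Choose coordinate vectors $e_i$, one at a time, each reducing the kernel of the map $D\mapsto(De_i)_i$ on $L$. At most $\min\{n,\dim L\}$ of them make this map injective.

Estimating the gradient at $0$ and at these points determines $H$, and hence $\theta^*=-H^{-1}\nabla Q(0)$, within $Ca\le\varepsilon$. One event is needed per chosen point, one to move to the estimate, and one to stop. ∎

**Remark 1.** The last argument gives $n+2$ events for any polytope if $Q$ is known to be quadratic. Also, the event counts do not depend on the time scale. Completing any of these schemes within time $1/\eta$, with $\omega$ large enough, gives $\|\theta(t)-\theta^*\|\le9e^{-\eta t}+2\varepsilon$ for any prescribed decay rate $\eta$.

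### B. Lower Bounds for All Gains and Triggers

When $r=\infty$, we need a perturbation of $Q$ that moves the minimizer, has its Hessian in $L$, and is almost invisible on every line used so far. Cutoff functions do not in general preserve the Hessian constraint, so we use wave packets.

The set $\{v:\|v\|=1,\ vv^\top\in L\}$ is algebraic, and hence a finite union of real-analytic manifolds [15, Prop. 2.9.10]. If it is infinite, it contains an arc $v(s)$, analytic near $[-2,2]$, with $v(-1)$ and $v(1)$ linearly independent. Let $V$ be the span of this arc, and let $\Pi$ be the orthogonal projector onto $V$.

**Lemma 4.** Let $r=\infty$ and $\varrho>0$. There is $C_3>0$ with the following property. For every integer $b\ge3$, all two-dimensional subspaces $V_1,\dots,V_b\subset V$, and each $\bar s\in\{-1,1\}$, there is a smooth $\Phi:\mathbb R^n\to\mathbb R$ such that:

1. $\nabla^2\Phi\in L$ and $\|\nabla^2\Phi\|\le4$ everywhere;
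2. $\|\nabla\Phi(0)-v(\bar s)\|\le\varrho$;
3. $|\Phi(x)|\le e^{-b}$ whenever $\|\Pi x-x'\|\le1$ for some $x'\in\bigcup_jV_j$ with $\|x'\|\ge b^{C_3}$.

*Proof. Step 1: a direction suited to all the subspaces.* For orthonormal $w_1,w_2\in V$, the analytic functions $w_1^\top v(s)$ and $w_2^\top v(s)$ are linearly independent. Their Wronskian $W$ is therefore not identically zero.

These Wronskians form a compact subset of a finite-dimensional space of analytic functions. For some degree $D\ge1$, taking the Taylor polynomial $\mathcal T$ at $\bar s$ is injective on that space. On $I=[\bar s,\bar s+h]$, with $h\le1/2$, we thus have, uniformly in $W$,
$$\|\mathcal T\|_I\ge ch^D,\qquad\|W-\mathcal T\|_I\le Ch^{D+1}.$$

Remez's inequality [16, Sec. 5.1] gives $\|\mathcal T\|_I\le(4h/|Y|)^D\|\mathcal T\|_Y$ for every $Y\subset I$ of positive measure $|Y|$. Hence $|\mathcal T|\ge(8b)^{-D}\|\mathcal T\|_I$ outside a set of measure at most $h/(2b)$.

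Let $W_j$ correspond to an orthonormal basis of $V_j$, and take $h=c'b^{-D}$ with $c'$ small. The $b$ exceptional sets do not cover $I$. So some $s_0\in I$ satisfies $|W_j(s_0)|\ge b^{-C}$ for all $j$.

The number $W_j(s_0)$ is the determinant of the uniformly bounded map $x'\mapsto(v(s_0)^\top x',v'(s_0)^\top x')$ on $V_j$. For a suitable $\gamma=b^{-C}$, one of its two components therefore has modulus at least $4\gamma\|x'\|$. If $C_3$ is large, every $x\in V$ as in property 3 then satisfies
$$\max\{|v(s_0)^\top x|,\ |v'(s_0)^\top x|\}\ge\gamma\|x\|. \tag{4}$$

*Step 2: the packet.* Let $w=c''\gamma$ with $c''$ small. Let $\zeta_1,\zeta_2$ be independent, with density proportional to $e^{-8b\zeta^2}$ on $[-1,1]$. Define
$$\Phi(x)=\mathbb E\sin\psi,\qquad\psi=(1+w\zeta_1)\,v(s_0+w\zeta_2)^\top x .$$
The Hessian is an average of matrices $v(s)v(s)^\top$ with coefficients of modulus at most $4$, which gives property 1. Moreover, $\|\nabla\Phi(0)-v(\bar s)\|\le C(h+w)$, which gives property 2.

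For property 3 we may assume $x\in V$, since $\Phi(x)=\Phi(\Pi x)$. The phase is holomorphic for $|\zeta_1|,|\zeta_2|\le2$, and there
$$\partial_{\zeta_1}\psi=w\,v(s_0)^\top x+O(w^2\|x\|),\qquad\partial_{\zeta_2}\psi=w\,v'(s_0)^\top x+O(w^2\|x\|).$$
By (4), one of these derivatives has real part of constant sign and of modulus at least $w\gamma\|x\|/2$. This is at least $8b$ if $C_3$ is large.

Call the corresponding variable $\zeta$, and fix the other at a real value. Suppose the sign is positive; the other case is symmetric. For $\zeta=s+\mathrm it$ with $|s|\le1$ and $0\le t\le1/2$, we have $\operatorname{Im}\psi\ge8bt$, so
$$\big|e^{-8b\zeta^2+\mathrm i\psi}\big|\le e^{-8b(s^2-t^2+t)}.$$
Replace $[-1,1]$ by the other three sides of this rectangle. Their total length is $3$, and the integrand on them is at most $e^{-2b}$. The normalizing integral of the density is at least $(8b)^{-1/2}$. Thus $|\Phi(x)|\le3\sqrt{8b}\,e^{-2b}\le e^{-b}$. ∎

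**Proposition 3.** Let $0<\sigma\le1$.

(a) If $r\ge1$, then $\displaystyle E_{\rm s}(\mathcal H_\sigma)\ge\frac{\log(1/(8\varepsilon))}{\log(1/\sigma)+C}$.

(b) If $L$ has a planar block, the same bound holds for $E(\mathcal H_\sigma)$.

(c) If $r=\infty$ and $\nu>0$, then $\displaystyle E(\mathcal H_\sigma)\ge\frac{\log(1/(8\varepsilon))}{\log(1/\sigma)+C\log\log(1/\nu)}$.

*Proof. Step 1: the adversary.* In case (a), let $V$ be a rank-one direction. In case (b), let it be the plane of the block. In case (c), let it be the span of the arc. In each case $\Pi$ is the orthogonal projector onto $V$.

Fix a scheme and put $\ell_0=\{0\}$. Its $k$-th event determines a set $\ell_k$. In cases (b) and (c), this is $\hat\theta(t_k)+\mathbb Ru_k$. In case (a), it is the point $\hat\theta(t_{k+1})$, or $\hat\theta(t_k)$ if $t_{k+1}=\infty$. Every output read up to $t_{k+1}$ is taken within $2\varepsilon$ of $\ell_0\cup\dots\cup\ell_k$.

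For a number $q\le1/8$ specified below, put $\rho_k=q^k/2$. Let $J$ be the largest integer with $\rho_J\ge4\varepsilon$. Start with
$$Q_0(\theta)=\tfrac12(\theta-z_0)^\top H_0(\theta-z_0),\qquad z_0\in V,\quad\|z_0\|=\tfrac12 .$$
After the $k$-th event, $1\le k\le J$, we shall construct a smooth $Q_k$, with Hessian in $\mathcal H_\sigma$ and minimizer $z_k$, such that
$$\operatorname{dist}(\Pi z_k,\Pi\ell_j)\ge\rho_k\quad(j\le k),\qquad\|z_k-z_{k-1}\|\le\rho_{k-1}/4, \tag{5}$$
$$|Q_k-Q_{k-1}|\le\nu/J\quad\text{within }2\varepsilon\text{ of }\ell_0\cup\dots\cup\ell_{k-1}. \tag{6}$$

The adversary outputs $Q_0(\theta(t))$ up to $t_1$, and $Q_k(\theta(t))$ on $(t_k,t_{k+1}]$. By (5), each $z_k$ lies in $B_1$. By (6), everything read up to $t_{k+1}$ is a valid output for the single map $Q_k$, with error at most $\nu$.

Suppose the scheme produces only $k\le J$ events. Then $\hat\theta$ either diverges or rests at a point of $\ell_k$, at distance at least $4\varepsilon$ from $z_k$. So the scheme fails on $Q_k$. A successful scheme therefore needs at least
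$$J+1>\frac{\log(1/(8\varepsilon))}{\log(1/q)} \tag{7}$$
events. It remains to construct $Q_{k+1}$ from $Q_k$ and $\ell_{k+1}$, for $k<J$.

*Step 2: cases (a) and (b).* Take $q=c\sigma$ with $c$ small. We maintain the additional property that $\nabla^2Q_k=H_0$ on the cylinder $\|\Pi(\theta-z_k)\|\le\rho_k$.

The set $\Pi\ell_{k+1}$ lies in an affine hyperplane of $V$. Hence some $h\in V$ with $\|h\|=q\rho_k$ satisfies $\operatorname{dist}(\Pi z_k+h,\Pi\ell_{k+1})\ge q\rho_k$. Since $\Pi H_0^{-1}$ is invertible on $V$, there is $g\in V$ with $\Pi H_0^{-1}g=h$. Set
$$Q_{k+1}(\theta)=Q_k(\theta)-\chi\big(4\Pi(\theta-z_k)/\rho_k\big)\,g^\top(\theta-z_k).$$

The added term depends only on $\Pi\theta$. Its Hessian therefore lies in $L$, and has norm at most $Cq\le\varrho\sigma$. The term vanishes for $\|\Pi(\theta-z_k)\|\ge\rho_k/2$. By (1), $\nabla^2Q_{k+1}\in\mathcal H_\sigma$ everywhere. Since $2\varepsilon\le\rho_k/2$, property (6) holds with zero error.

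For $\|\Pi(\theta-z_k)\|\le\rho_k/4$ we have $\nabla Q_{k+1}(\theta)=H_0(\theta-z_k)-g$. Thus $z_{k+1}=z_k+H_0^{-1}g$ and $\Pi z_{k+1}=\Pi z_k+h$. This gives (5). The new cylinder lies in the region just described, so the additional property persists. Now (7) proves (a) and (b).

*Step 3: case (c).* Put
$$b=\lceil\log(1/\nu)\rceil,\qquad A=\frac{\varrho\sigma}{4b},\qquad\lambda=\rho_kb^{-C_3},\qquad q=cAb^{-C_3},$$
where $\varrho$ and $c\le1$ are small constants fixed below. Assumption 2 gives $b\ge3$ and $J\le b$.

Each set $\Pi(\ell_j-z_k)$, $j\le k$, lies in a two-dimensional subspace of $V$. Let $\Phi_\pm$ be given by Lemma 4 for these subspaces, repeated if necessary, and for $\bar s=\pm1$. We shall choose $Q_{k+1}$ among
$$Q_k,\qquad Q_\pm(\theta)=Q_k(\theta)+A\lambda^2\Phi_\pm\big((\theta-z_k)/\lambda\big).$$

Each step changes the Hessian by an element of $L$ of norm at most $\varrho\sigma/b$. By (1) and $J\le b$, all three candidates have Hessian in $\mathcal H_\sigma$ and within $\varrho$ of $H_0$. Since $2\varepsilon\le\rho_{k+1}\le\lambda$, property 3 and (5) bound the added term by $Ae^{-b}\le\nu/J$ on the set required in (6).

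Let $z_\pm$ minimize $Q_\pm$. Integrating the Hessian from $z_k$ to $z_\pm$ gives
$$\bar H_\pm(z_\pm-z_k)=-A\lambda\nabla\Phi_\pm(0),\qquad\|\bar H_\pm-H_0\|\le\varrho .$$
For small $\varrho$, it follows that $\|z_\pm-z_k\|\le\rho_k/4$ and
$$\Pi(z_\pm-z_k)=-A\lambda\big(\Pi H_0^{-1}v(\pm1)+O(\varrho)\big).$$

The two vectors $\Pi H_0^{-1}v(\pm1)$ are linearly independent. We can therefore fix $\varrho$ and $c$, depending only on $\mathcal H$ and the arc, so that the triangle with vertices $\Pi z_k,\Pi z_+,\Pi z_-$ contains a disc of radius $cA\lambda=\rho_{k+1}$.

No line passes at distance less than $\rho_{k+1}$ from all three vertices. Otherwise, projecting it onto the plane of the triangle would place that disc in an open strip of width $2\rho_{k+1}$. Choose a candidate whose projected minimizer is at least $\rho_{k+1}$ from $\Pi\ell_{k+1}$. Its distance from the earlier projected sets is at least $3\rho_k/4$, so (5) holds.

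Finally, $\log(1/q)\le\log(1/\sigma)+C\log\log(1/\nu)$, and (7) proves (c). ∎

**Remark 2.** The adversary fixes the output along the entire current line before the next event time is chosen. The bounds (b) and (c) thus also cover triggers of the form $t_{k+1}=\inf\{t>t_k:\Gamma<0\}$, as in [1] and [7], under the same bound on the dither.

### C. Optimal Number of Events

**Theorem 1.** Under Assumptions 1 and 2, $E(\mathcal H)\le E_{\rm s}(\mathcal H)\le C\log(1/\varepsilon)$. Moreover:

1. If $r=0$, then $E_{\rm s}(\mathcal H)\le\min\{n,\dim L\}+2$.
2. If $0<r<\infty$, then $E(\mathcal H)\le C_L$, whereas $E_{\rm s}(\mathcal H)\ge c\log(1/\varepsilon)$.
3. If $r=\infty$, then $E_{\rm s}(\mathcal H)\ge c\log(1/\varepsilon)$ and, for $\nu>0$,
$$E(\mathcal H)\ge c\,\frac{\log(1/\varepsilon)}{\log\log(1/\nu)} .$$
4. If $L$ has a planar block, then $E(\mathcal H)\ge c\log(1/\varepsilon)$, even for $\nu=0$.

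In particular, let $\nu=\varepsilon^p$ with $p>2$ fixed, and let $\varepsilon\to0$. Then $E(\mathcal H)$ stays bounded if and only if $r<\infty$, and $E_{\rm s}(\mathcal H)$ stays bounded if and only if $r=0$.

*Proof.* Combine Propositions 1 and 2 with Proposition 3 for $\sigma=1$, using $\log(1/(8\varepsilon))\ge\frac14\log(1/\varepsilon)$. ∎

**Theorem 2.** Let $L$ have a planar block. Under Assumptions 1 and 2, for all small $\sigma>0$,
$$\frac{\log(1/(8\varepsilon))}{\log(1/\sigma)+C}\le E(\mathcal H_\sigma)\le E_{\rm s}(\mathcal H_\sigma)\le\frac{\log(2/\varepsilon)}{\log(1/\sigma)-C}+2 .$$
Both counts are therefore asymptotic to $\log(1/\varepsilon)/\log(1/\sigma)$ when $\sigma\to0$ and this ratio tends to infinity. Periodic updates with the gain $K=-H_0^{-1}$ achieve the upper bound.

*Proof.* Combine Propositions 1 and 3(b). ∎

In this regime, each event buys as many digits of $\theta^*$ as there are known digits of the Hessian. No triggering rule, dynamic gain or Hessian estimator improves the leading term.

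The bounded count of Theorem 1 deteriorates only gradually when the structure is inexact.

**Theorem 3.** Let $r<\infty$. Under Assumptions 1 and 2, for all small $\delta>0$,
$$c\Big(1+\frac{\log(1/\varepsilon)}{\log(1/\delta)}\Big)\le E(\mathcal H^\delta)\le C\Big(1+\frac{\log(1/\varepsilon)}{\log(1/\delta)}\Big).$$
If also $r\ge1$, then $E_{\rm s}(\mathcal H^\delta)\ge c\log(1/\varepsilon)$, uniformly in $\delta$.

*Proof.* The upper bound is in Proposition 2. For the lower bound, fix a small $\delta_0$ and consider the full-dimensional polytope $H_0+\{D\in\mathbb S^n:|D_{ij}|\le\delta_0\}$. Its copy shrunk by $\sigma=\delta/\delta_0$ lies in $\mathcal H^\delta$. Apply Proposition 3(b), and note that at least one event is needed. The last claim follows from $\mathcal H\subset\mathcal H^\delta$ and Theorem 1. ∎

## IV. EXAMPLES

Throughout this section the polytopes are positive definite, $\nu=\varepsilon^p$ with $p>2$ fixed, and $\varepsilon\to0$.

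*Scalar uncertainty.* The example of [1] has vertices $(1\pm\bar\sigma)H_0$. Here $L=\mathbb RH_0$ and $r=0$, so three events suffice for every $\bar\sigma<1$. The growth of the communication cost with $\bar\sigma$ reported there is a property of the controller family, and is not forced by the uncertainty.

*Interval matrices.* Suppose each entry of the Hessian is either known or confined to an interval of positive length. Then $vv^\top\in L$ exactly when all entries indexed by the support of $v$ are uncertain. If some $2\times2$ principal submatrix is entirely uncertain, $L$ has a planar block and $E$ is of order $\log(1/\varepsilon)$. Otherwise $r$ is the number of uncertain diagonal entries, and $E$ is bounded.

*Network costs.* Given a graph on $\{1,\dots,n\}$, a matrix $\bar H\succ0$ and $\bar w>0$, let
$$\mathcal H=\Big\{\bar H+\sum_{\text{edges }ij}w_{ij}(e_i-e_j)(e_i-e_j)^\top:\ 0\le w_{ij}\le\bar w\Big\}.$$
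This covers a quadratic with Hessian $\bar H$ plus unknown couplings $\varphi_{ij}(\theta_i-\theta_j)$ with $0\le\varphi_{ij}''\le\bar w$. Here $vv^\top\in L$ exactly when the entries of $v$ sum to zero and its support is a clique. A triangle gives a planar block. Without triangles, $r$ is the number of edges. Thus $E$ is bounded if the graph is triangle-free, and is of order $\log(1/\varepsilon)$ otherwise.

*Generic polytopes.* For almost every choice of
$$N\le\binom n2+2$$
vertices, $E$ is bounded. Indeed, $L$ then has codimension $k\ge n-1$. The map $(A_1,\dots,A_k,v)\mapsto(v^\top A_jv)_j$ is a submersion on the product of $(\mathbb S^n)^k$ with the unit sphere. By Sard's theorem, for almost every $L$ the unit vectors with $vv^\top\in L$ form a compact manifold of dimension $n-1-k\le0$, which is finite or empty.

This threshold is sharp. For larger $N$, a generic $L$ has codimension $k\le n-2$. The forms $x_1x_2,\dots,x_1x_{k+1}$ have a transversal common zero at $e_1$, and such a zero persists under perturbation. Hence $r=\infty$, and $E$ is unbounded, on a nonempty open set of vertex choices.

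## V. CONCLUSION

For deterministic schemes with a small dither and polynomially small output errors, the rank-one directions of a global Hessian polytope decide whether a bounded number of events suffices. Monitoring the output between events reduces a logarithmic count to a bounded one exactly when $0<r<\infty$. With a planar block and small uncertainty, a periodic full-gain design is asymptotically optimal among all such schemes.

Two quantitative questions remain. The constant $C_L$ produced by Lemma 3 is large and has not been optimized. When $r=\infty$ and there is no planar block, the lower bound uses a nonzero output error and differs from the upper bound by a factor $\log\log(1/\nu)$.
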